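# A hidden reflection symmetry of non-isotropic chiral wires at zero energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask why the topological transitions of the $N$-channel Dirac equation with the random mass of Grabsch and Texier do not move when the disorder is made anisotropic. We trace this to a symmetry of the zero-energy transfer matrix. At every length, each of its $N$ Gram–Schmidt exponents, computed in a suitable metric from a uniformly random frame, obeys its own exact fluctuation relation. This holds in the three chiral classes, for Gaussian white-noise masses whose mean and covariance satisfy a linear condition, and it fixes all $N$ transition points. If the noise has a scalar component, as in the Grabsch–Texier ensemble, it also fixes the shape of the transmission eigenvalue density of a long wire. The Fano factor then tends to $1/3+\alpha^2/24$ whenever $\alpha<4$, where $\alpha/2$ is the distance of the reduced mean mass to the nearest transition. Among Hermitian Gaussian masses, a fixed-frame form of the symmetry characterises the Grabsch–Texier ensemble.

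---

Exact results on multichannel disordered wires usually require the disorder to treat all channels alike [1]. This is so for the zero-energy theory of chiral wires [2,3] and for the classical Lyapunov spectra of matrix Brownian motions [4,5]. It is also so for the recent solution of the multichannel Schrödinger equation [6], where anisotropy is left as an open problem.

An exception was found by Grabsch and Texier [7]. They studied the Dirac equation with a Hermitian $N\times N$ mass of weight

$$\exp\Big[-\frac12\int dx\,\operatorname{tr}\{(M-\mu G)\,G^{-1}(M-\mu G)\}\Big],\qquad G>0. \tag{1}$$

Let $\beta\in\{1,2,4\}$ be the Dyson index and set

$$\lambda_n=\mu+\frac\beta2(N+1-2n),\qquad \alpha=2\min_n|\lambda_n| . \tag{2}$$

For $G=g\mathbf 1$ the zero-energy Lyapunov exponents are $\gamma_n=g\lambda_n$. A topological transition occurs when one of them vanishes, and the density of states generically behaves as $|\varepsilon|^{\alpha-1}$. Grabsch and Texier report, on the basis of their matrix model, that the transitions and $\alpha$ are unchanged for general $G$. The Lyapunov exponents become complicated, yet their formula for $N=2$ and their numerics for $N=3$ show them vanishing at the same points.

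Is this an accident of a solvable model, or is there a symmetry behind it? We show that there is one. The law $P$ of suitably defined finite-length exponents $\xi_1,\dots,\xi_N$ satisfies

$$P(\xi_1,\dots,-\xi_n,\dots,\xi_N)=e^{-2\lambda_n\xi_n}\,P(\xi_1,\dots,\xi_n,\dots,\xi_N) \tag{3}$$

for each $n$ separately, at every length and for every $G$. The proof uses no stationary distribution. It applies to all masses satisfying condition (5) below, a family with of order $N^4$ parameters.

Fluctuation relations are known for anisotropic matrix products, but those we are aware of reverse all exponents together [8,9] or concern the single exponent of a $2\times2$ problem [10]. Weyl-group symmetries have also been derived for scaling dimensions in sigma models [11]. To our knowledge, (3) was known only in the isotropic case, where the $\xi_n$ are independent Gaussian variables. Our proof borrows two classical ideas: the skew-product decomposition of Brownian motion [12] and Harish-Chandra's symmetry of spherical functions [13].

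We first define the family of masses and prove (3). We then deduce the phase diagram and the transmission statistics, and finally ask which masses have the symmetry. The remaining proofs are in the supplementary material.

## The model

Matrices have entries in $\mathbb F=\mathbb R,\mathbb C,\mathbb H$ for $\beta=1,2,4$. We write $(X,Y)=\operatorname{Re}\operatorname{tr}X^\dagger Y$, and $\langle\cdots\rangle$ denotes an average. The Hamiltonian and the mass are

$$\mathcal H=\begin{pmatrix}0&\partial_x+M^\dagger\\-\partial_x+M&0\end{pmatrix},\qquad M(x)=\bar M+\sum_iX_i\,\dot W_i(x), \tag{4}$$

with finitely many fixed matrices $X_i$ and independent standard real Brownian motions $W_i$. The mass need not be Hermitian. Its covariance is the real-linear map $\mathcal C(X)=\sum_iX_i\,(X_i,X)$.

We call the mass *admissible* if there are positive definite matrices $G,F$ and a real number $\mu$ such that

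$$\mathcal C(G^{-1}Z)=ZF\quad\text{for all Hermitian }Z,\qquad G^{-1}\bar M+\bar M^\dagger G^{-1}=2\mu F. \tag{5}$$

We then define $\lambda_n$ and $\alpha$ by (2). We denote by $g_-$ and $g_+$ the smallest and largest eigenvalues of $G^{1/2}FG^{1/2}$. There are three basic examples.

**(a) The ensemble (1).** Here $\mathcal C$ vanishes on anti-Hermitian matrices. On Hermitian ones it inverts $Z\mapsto\frac12(G^{-1}Z+ZG^{-1})$. So (5) holds with $F=\mathbf 1$.

**(b) Separable covariance.** Let $A,B>0$ and let $M$ be unconstrained, with mean $\bar M=\mu BA$ and weight
$$\exp\Big[-\frac12\int dx\,\operatorname{Re}\operatorname{tr}\{A^{-1}(M-\bar M)^\dagger B^{-1}(M-\bar M)\}\Big].$$
Then $\mathcal C(X)=BXA$, and (5) holds with $G=B$ and $F=A$. This is the non-Hermitian version of the problem posed at the end of [7].

**(c) Arbitrary channel mixing.** To an admissible mass one may add any independent Gaussian white noise $M'$ such that $G^{-1}M'$ is anti-Hermitian. Its mean and covariance are otherwise free, and (5) is unaffected.

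At zero energy the two components of the spinor are propagated by $T$ and $(T^\dagger)^{-1}$, where
$$T'=MT,\qquad T(0)=\mathbf 1,$$
in the Stratonovich sense. Let $e^{\zeta_1}\ge\dots\ge e^{\zeta_N}$ be the singular values of $T(L)$. A wire of length $L$ between massless leads has transmission eigenvalues $\mathcal T_n=\cosh^{-2}\zeta_n$ [2,7]. The Lyapunov exponents are $\gamma_n=\lim_{L\to\infty}\zeta_n/L$, and the limit holds almost surely and in the mean [14].

## One fluctuation relation per channel

Choose an initial frame, that is, a unitary matrix $U$ over $\mathbb F$. Perform the Gram–Schmidt decomposition

$$G^{-1/2}\,T(x)\,G^{1/2}\,U=Q(x)R(x), \tag{6}$$

with $Q$ unitary and $R$ upper triangular with positive diagonal. The finite-length exponents are $\xi_n(x)=\ln R_{nn}(x)$. Without an argument they are evaluated at $x=L$.

**Theorem 1.** *Let the mass be admissible, and let $U$ be Haar distributed and independent of it. For each $L>0$ and each $n$, the joint law of the exponents can be realised as*

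$$\xi_n=\lambda_n\tau_n+\sqrt{\tau_n}\;\eta,\qquad g_-L\le\tau_n\le g_+L, \tag{7}$$

*where $\eta$ is a standard Gaussian variable independent of $\big(\tau_n,(\xi_m)_{m\ne n}\big)$. The measure $e^{-\lambda\cdot\xi}P(d\xi)$ is invariant under all permutations and sign changes of the coordinates. In particular, (3) holds as an identity between measures.*

Thus, in any one channel, anisotropy only replaces the length $gL$ by a random length $\tau_n$. We start with the first channel, where more is true.

**Lemma 1.** *Let the mass be admissible and let $U$ be fixed. Conditionally on the whole path of $(Q,\xi_2,\dots,\xi_N)$, the variable $\xi_1(L)$ is Gaussian with mean $\lambda_1\tau$ and variance $\tau$, where*
$$\tau=\int_0^Ldx\;q_1^\dagger G^{1/2}FG^{1/2}q_1$$
*and $q_1$ is the first column of $Q$.*

The proof is in Section A. The point of (5) is that the component of the noise which stretches $q_1$ neither rotates the frame nor changes the other exponents. For $n>1$ this is false in general. We reach the other channels through the random initial frame.

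*Proof of Theorem 1.* For an invertible matrix $h$, let $\xi(h)$ be the vector of logarithms of the diagonal entries of its Gram–Schmidt factor $R$. Put $\lambda_n^0=\beta(N+1-2n)/2$. Harish-Chandra's theorem [13, Ch. IV, Thm. 4.3] states that, for every $h$, the spherical function

$$\nu\longmapsto\int dU\,e^{(\nu-\lambda^0)\cdot\xi(hU)}$$

is symmetric in $\nu_1,\dots,\nu_N$. Apply this at $\nu-(\mu,\dots,\mu)$ with $h=G^{-1/2}T(L)G^{1/2}$, and average over the disorder. It follows that

$$\Psi(\nu)=\big\langle e^{(\nu-\lambda)\cdot\xi}\big\rangle \tag{8}$$

is symmetric. It is finite for all real $\nu$, because $\xi(x)$ has bounded drift and diffusion coefficients. Since $\Psi$ is the Laplace transform of $\mathsf m(d\xi)=e^{-\lambda\cdot\xi}P(d\xi)$, the measure $\mathsf m$ is invariant under permutations.

By Lemma 1,

$$\mathsf m(d\xi)=\int_\tau\frac{e^{-\xi_1^2/2\tau}}{\sqrt{2\pi\tau}}\,d\xi_1\;\mathsf r(d\tau,d\xi_2,\dots,d\xi_N) \tag{9}$$

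for a positive measure $\mathsf r$ carried by $\tau\in[g_-L,g_+L]$. Permutation invariance gives the same representation with $\xi_n$ in the role of $\xi_1$. In particular, $\mathsf m$ is even in $\xi_n$.

Multiply this representation by $e^{\lambda\cdot\xi}$. The Gaussian factor acquires the mean $\lambda_n\tau$. The mixing measure is multiplied by $\exp\big(\lambda_n^2\tau/2+\sum_{m\ne n}\lambda_m\xi_m\big)$, and it then has total mass one because $P$ does. This is (7). ∎

We record a consequence of (9). If $\nu'$ and $\nu$ differ only in the $n$-th coordinate and $d=\nu_n^2-\nu_n'^{\,2}\ge0$, then

$$e^{-g_+Ld/2}\le\frac{\Psi(\nu')}{\Psi(\nu)}\le e^{-g_-Ld/2}. \tag{10}$$

## Lyapunov spectrum and topological phase transitions

The auxiliary exponents $\xi_n$ stay close to the physical ones $\zeta_n$. Below, $\langle\cdots\rangle_U$ is the average over the frame alone, and $c,C$ denote positive constants independent of $L$ and of the sample.

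**Lemma 2.** *For any invertible $T$,*
$$\langle|\xi_n-\zeta_n|\rangle_U\le C,\qquad \big\langle e^{s(\xi_n-\zeta_n)}\big\rangle_U\le C_s\quad\text{for }|s|<\beta .$$
*The second bound extends to all $s>0$ if $n=1$, and to all $s<0$ if $n=N$.*

The proof is in Section B. Together with (7), it gives $\langle\zeta_n\rangle=\lambda_n\langle\tau_n\rangle+O(1)$. Dividing by $L$ proves the following.

**Corollary.** *For every admissible mass, $\gamma_n$ has the sign of $\lambda_n$, and*

$$g_-|\lambda_n|\le|\gamma_n|\le g_+|\lambda_n| . \tag{11}$$

*In particular, $\gamma_n=0$ if and only if $\mu=\beta(2n-N-1)/2$.*

This proves the observation of [7] for all $N$ and all three classes, and it excludes any further transition. Away from the transitions, the zero-energy localisation length $1/\min_n|\gamma_n|$ lies between $2/(g_+\alpha)$ and $2/(g_-\alpha)$.

The zero modes can now be counted by Oseledets' theorem [14]. Suppose no $\lambda_n$ vanishes. On the half line, $\varphi'=M\varphi$ has almost surely one independent square-integrable solution for each negative $\lambda_n$. The equation $\chi'=-M^\dagger\chi$ has one for each positive $\lambda_n$. Half the difference of the two counts is
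$$\frac12\sum_n\operatorname{sign}\lambda_n .$$
This is the staircase obtained in [7] for the Witten index. It is therefore common to all admissible masses.

The exponent $\alpha$ also appears directly. Relation (3) gives $\langle e^{-2\lambda_n\xi_n}\rangle=1$. So at any length, the probability that $\xi_n$ has the sign opposite to $\lambda_n$ and modulus at least $h$ is at most $e^{-2|\lambda_n|h}$. Heuristically, such a fluctuation binds a state of energy $e^{-h}$, which accounts for the power $\varepsilon^\alpha$ in the integrated density of states. We do not make that last step rigorous, and we do not use it.

## Transmission eigenvalues and shot noise

The symmetry produces further quantities that are independent of the anisotropy.

**Theorem 2.** *Let the mass be admissible, and suppose that $\mathbf 1$ belongs to the range of $\mathcal C$. There are numbers $K_L>0$ with the following property. For every even measurable function $\phi$ such that $|\phi(\zeta)|\le Ce^{-b|\zeta|}$ for some $b>\alpha/2$,*

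$$\Big\langle\sum_n\phi(\zeta_n)\Big\rangle=K_L\left[\int_{\mathbb R}d\zeta\,\phi(\zeta)\cosh\frac{\alpha\zeta}2+O(L^{-1/2})\right] \tag{12}$$

*as $L\to\infty$ at fixed parameters. Moreover, for $L\ge1$,*
$$c\,e^{-g_+\alpha^2L/8}\le\sqrt L\,K_L\le C\,e^{-g_-\alpha^2L/8}.$$

The extra hypothesis says that the noise has a scalar component. It holds in examples (a) and (b), and it is preserved by (c). The proof is in Section C.

In (12) the anisotropy affects only the overall factor, to leading order. Let $\alpha<4$ and put $I_k=\int d\zeta\,\cosh(\alpha\zeta/2)\cosh^{-2k}\zeta$. The identity $(\cosh^{-2})''=4\cosh^{-2}-6\cosh^{-4}$ and two integrations by parts give $\alpha^2I_1/4=4I_1-6I_2$. Hence the ratio of the mean shot noise to the mean conductance has the limit

$$\lim_{L\to\infty}\frac{\big\langle\sum_n\mathcal T_n(1-\mathcal T_n)\big\rangle}{\big\langle\sum_n\mathcal T_n\big\rangle}=\frac13+\frac{\alpha^2}{24}. \tag{13}$$

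As a function of $\mu$, this Fano factor is a chain of parabolic arcs. It returns to the value $1/3$ of a diffusive metal [1] at each transition. Midway between two transitions it equals $3/8$ for $\beta=1$ and $1/2$ for $\beta=2$.

## Which masses have the symmetry?

Lemma 1 implies a fixed-frame form of (3):

> (R) For every fixed $U$ and every $L$, the joint law of $(Q,\xi)$, weighted by $e^{-\lambda_1\xi_1}$, is even in $\xi_1$.

This property forces our hypothesis.

**Theorem 3.** *Let $M$ be any mass of the form (4). Suppose that (R) holds for some $G>0$ and some $\mu$. Then (5) holds with a positive semidefinite $F$. If $M$ is also Hermitian and not deterministic, it is the ensemble (1) built on a positive multiple of $G$.*

The phase diagram itself is sensitive to the condition. Take $\beta=2$ and $G=\operatorname{diag}(g_1,\dots,g_N)$. Let $M$ be Hermitian with mean $\mu G$ and independent entries on and above the diagonal. Give $M_{jj}$ the variance $g_j$, and let $M_{jk}$ be circular with variance $s_{jk}$. In the ensemble (1), $s_{jk}$ is the harmonic mean of $g_j$ and $g_k$. Put
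$$d_{jk}=s_{jk}-\frac{2g_jg_k}{g_j+g_k}.$$

**Proposition.** *Suppose that all $d_{jk}\ge0$, and that for each $j$ some $d_{jk}$ is nonzero. Then $\gamma_1>0$ at $\mu=1-N$, although $\lambda_1=0$ there. With $d_{jk}\le0$ instead, $\gamma_1<0$.*

For example, restrict the weight in (b) to Hermitian matrices and take $A=B=G^{1/2}$. Then $s_{jk}=\sqrt{g_jg_k}$, and the proposition applies unless $G$ is scalar. So the Hermitian version of the problem posed in [7] does not share the pinned transitions of its non-Hermitian version. Theorem 3 and the proposition are proved in Section D.

## Conclusion

The positions of the transitions in the Grabsch–Texier model are protected by a symmetry. The permutation symmetry of $\Psi$ holds for any random transfer matrix. Condition (5) adds one reflection, and together they generate a reflection in every channel. This determines the phase diagram and, for noise with a scalar component, the transmission law (12), without any computation of the Lyapunov exponents.

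All our results are at zero energy. It would be interesting to know whether the symmetry constrains the density of states beyond its leading exponent.

---

# Supplementary material

## A. The first channel: proof of Lemma 1

### A.1. Reduction to $G=\mathbf 1$

Replace $M$ by $\tilde M=G^{-1/2}MG^{1/2}$. For Hermitian $Z$,
$$(\tilde X_i,Z)=\big(X_i,\;G^{-1}\,G^{1/2}ZG^{1/2}\big).$$
Hence (5) is equivalent to the same condition for $\tilde M$, with $G$ replaced by $\mathbf 1$ and $F$ by $G^{1/2}FG^{1/2}$. Dropping the tildes, we assume

$$\mathcal C(Z)=ZF\quad(Z=Z^\dagger),\qquad \bar M+\bar M^\dagger=2\mu F. \tag{A1}$$

For any matrix $X$ there is a unique decomposition $Q^\dagger XQ=\Omega+\Delta$, with $\Omega$ anti-Hermitian and $\Delta$ upper triangular with real diagonal. Left multiplication of (6) by $e^{tX}$ defines the vector field

$$\partial_XQ=Q\Omega,\qquad\partial_X\xi_n=\Delta_{nn}. \tag{A2}$$

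So $(Q,\xi)$ is a diffusion with generator $\mathscr G=\partial_{\bar M}+\frac12\sum_i\partial_{X_i}^2$. Its coefficients are smooth functions of $Q$ alone.

Put $q=q_1$, $\Pi=qq^\dagger$ and $w=q^\dagger Fq>0$. Then $\partial_X\xi_1=(\Pi,X)$. The variance rate of $\xi_1$ is therefore $(\Pi,\mathcal C(\Pi))=w$.

### A.2. The drift

Define the real-linear map
$$\mathcal D(X)=\partial_X\Pi=(\mathbf 1-\Pi)X\Pi+\Pi X^\dagger(\mathbf 1-\Pi).$$
Then
$$\sum_i\partial_{X_i}^2\xi_1=\sum_i(\mathcal D(X_i),X_i)=\operatorname{Tr}(\mathcal D\mathcal C),$$
where $\operatorname{Tr}$ is the trace of an operator on the real vector space of matrices.

The range of $\mathcal D$ consists of the Hermitian matrices $Z_y=yq^\dagger+qy^\dagger$ with $q^\dagger y=0$. It has real dimension $\beta(N-1)$. By (A1),
$$\mathcal D\mathcal C(Z_y)=\mathcal D(Z_yF)=w\,Z_y .$$
Hence $\operatorname{Tr}(\mathcal D\mathcal C)=\beta(N-1)w$, and

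$$\mathscr G\xi_1=(\Pi,\bar M)+\frac\beta2(N-1)\,w. \tag{A3}$$

Since $(\Pi,\bar M)=\mu w$, the drift is $\lambda_1w$.

### A.3. Independence

Let $Y=(Q,\xi_2,\dots,\xi_N)$, regarded as a point of a Euclidean space. The matrix $Q^\dagger\mathcal C(\Pi)Q=Q^\dagger\Pi FQ$ vanishes outside its first row, and its $(1,1)$ entry is the real number $w$. By (A2),

$$\partial_{\mathcal C(\Pi)}Y=0. \tag{A4}$$

Set $\theta_i=(\Pi,X_i)/\sqrt w$, so that $\sum_i\theta_i^2=1$. Take a further independent Brownian motion $W_0$ and define
$$dW_\parallel=\sum_i\theta_i\,dW_i,\qquad d\hat W_i=dW_i+\theta_i\,(dW_0-dW_\parallel).$$
Their brackets are those of independent standard Brownian motions. By Lévy's characterisation, $W_\parallel$ and the $\hat W_i$ are such motions.

Equation (A4) says that $\sum_i\theta_i\,\partial_{X_i}Y=0$. The Itô equations therefore read
$$dY=\mathscr GY\,dx+\sum_i\partial_{X_i}Y\,d\hat W_i,\qquad d\xi_1=\lambda_1w\,dx+\sqrt w\,dW_\parallel .$$
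The first equation is closed, and its coefficients are smooth functions on a compact group. Its unique strong solution is a functional of $\hat W$, hence independent of $W_\parallel$. Given the path of $Y$, the integral $\int_0^L\sqrt w\,dW_\parallel$ is thus a centred Gaussian variable of variance $\int_0^Lw\,dx$. ∎

## B. Comparison with singular values: proof of Lemma 2

Let $h=G^{-1/2}TG^{1/2}$ have singular values $e^{\kappa_1}\ge\dots\ge e^{\kappa_N}$. Then $|\kappa_n-\zeta_n|\le\ln(\|G^{1/2}\|\,\|G^{-1/2}\|)$, so it suffices to compare $\xi_n$ with $\kappa_n$. Let $u_m$ and $q_m$ be the columns of $U$ and $Q$, and let $V_n=\operatorname{span}(u_1,\dots,u_n)$.

*Upper bound.* Choose a unit vector $y\in V_n$ orthogonal to the first $n-1$ right singular vectors of $h$, as a measurable function of $h$ and $V_n$. Since $R$ is triangular,
$$e^{\xi_n}|u_n^\dagger y|=|q_n^\dagger hy|\le|hy|\le e^{\kappa_n}.$$

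*Lower bound.* Choose a unit vector $y'\perp V_{n-1}$ in the span of the first $n$ right singular vectors, as a measurable function of $h$ and $V_{n-1}$. The vector $z=(h^\dagger)^{-1}y'$ is orthogonal to $q_1,\dots,q_{n-1}$, and $|z|\le e^{-\kappa_n}$. So
$$|y'^\dagger u_n|=|z^\dagger hu_n|\le e^{\xi_n-\kappa_n}.$$

Together these give

$$\ln|u_n^\dagger y'|\le\xi_n-\kappa_n\le-\ln|u_n^\dagger y| . \tag{B1}$$

Given $V_n$, the vector $u_n$ is uniform on the unit sphere of $V_n$. Given $V_{n-1}$, it is uniform on that of $V_{n-1}^\perp$. Hence $|u_n^\dagger y|^2$ and $|u_n^\dagger y'|^2$ have beta laws with parameters $(\beta/2,\beta(n-1)/2)$ and $(\beta/2,\beta(N-n)/2)$, whatever $h$ is.

Both overlaps therefore have integrable logarithms and finite inverse moments of every order less than $\beta$. The first overlap equals one if $n=1$, and the second equals one if $n=N$. The lemma follows from (B1). ∎

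## C. Transmission eigenvalues: proof of Theorem 2

Put $a=\alpha/2$, take $L\ge1$, and let $e_m$ be the coordinate vectors of $\mathbb R^N$. Jensen's inequality and the first bound of Lemma 2 give, for all real $s$,

$$\langle e^{s\zeta_m}\rangle\le e^{C|s|}\,\Psi(\lambda+se_m). \tag{C1}$$

### C.1. The dominant channels

Let $n$ satisfy $|\lambda_n|=a$, and set $\Psi_*=\Psi(\lambda-\lambda_ne_n)$. There are at most two such indices, and by Theorem 1 they give the same $\Psi_*$.

Either $a\le\beta/2$, or $n=1$ and $\lambda_1<0$, or $n=N$ and $\lambda_N>0$. In each case the second bound of Lemma 2 applies with $s=-\lambda_n$. Together with (C1), it shows that $z_n=\langle e^{-\lambda_n\zeta_n}\rangle$ satisfies
$$c\,\Psi_*\le z_n\le C\,\Psi_* .$$

Let $\langle\cdots\rangle_*$ be the average with the additional weight $e^{-\lambda_n\zeta_n}/z_n$. By (C1) and (10),
$$\big\langle e^{\pm\zeta_n/\sqrt L}\big\rangle_*\le C\,\frac{\Psi(\lambda-\lambda_ne_n\pm L^{-1/2}e_n)}{\Psi_*}\le C\,e^{g_+/2}.$$
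Hence

$$\langle\zeta_n^2\rangle_*\le CL. \tag{C2}$$

This is where the reflection symmetry enters: the weight that removes the drift of $\zeta_n$ has exponent exactly $\lambda_n$.

Since $\mathbf 1$ lies in the range of $\mathcal C$, the Cauchy–Schwarz inequality gives $(X,\mathcal C(X))\ge\sigma^2(\mathbf 1,X)^2$ for some $\sigma>0$ and all $X$. So $M$ is equal in law to $M^0+\sigma\dot W\mathbf 1$, with $M^0$ of the form (4) and $W$ an independent Brownian motion. The scalar term commutes with $M^0$, and therefore $\zeta_n=\zeta_n^0+\sigma W(L)$.

The weight $e^{-\lambda_n\zeta_n}$ factorises. It preserves the independence of the two terms and only shifts the mean of the second. Under $\langle\cdots\rangle_*$, the density of $\zeta_n$ is thus of the form
$$p_n(\zeta)=\frac{1}{\sqrt{2\pi\sigma^2L}}\Big\langle e^{-(\zeta-S)^2/2\sigma^2L}\Big\rangle_*,$$
and (C2) gives $\langle S^2\rangle_*\le CL$.

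Jensen's inequality gives $p_n(0)\ge c/\sqrt L$. The formula also gives $p_n\le C/\sqrt L$ and $|p_n'|\le C/L$. So for all $\zeta$,
$$\Big|\frac{p_n(\zeta)}{p_n(0)}-1\Big|\le\frac{C|\zeta|}{\sqrt L}.$$
Since $\phi$ is even and $b>a$,

$$\langle\phi(\zeta_n)\rangle=z_n\int d\zeta\,\phi(\zeta)\,e^{\lambda_n\zeta}p_n(\zeta)=z_np_n(0)\Big[\int d\zeta\,\phi(\zeta)\cosh a\zeta+O(L^{-1/2})\Big]. \tag{C3}$$

Define $K_L$ as the sum of $z_np_n(0)$ over the indices with $|\lambda_n|=a$. It lies between two constant multiples of $\Psi_*/\sqrt L$. The stated bounds on $K_L$ follow from (10) and $\Psi(\lambda)=1$.

### C.2. The other channels

Let $\ell=|\lambda_m|>a$. By decreasing $b$, we may assume $a<b\le\ell$. Write $\psi(\nu_n,\nu_m)$ for $\Psi$ with the other coordinates fixed at their values in $\lambda$. This function is convex, symmetric, and even in each variable, and $\psi(0,\ell)=\Psi_*$.

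Apply (C1) with $s=-b\operatorname{sign}\lambda_m$, and then (10). This gives
$$\langle|\phi(\zeta_m)|\rangle\le C\,\psi(a,\ell-b)\le Ce^{-cL}\,\psi(a,\ell-a).$$
The point $(a,\ell-a)$ lies on the segment from $(0,\ell)$ to $(\ell,0)$. Convexity and symmetry give $\psi(a,\ell-a)\le\Psi_*$.

These channels are therefore exponentially small compared with $K_L$. Summing (C3) proves (12). ∎

## D. The converse and the counterexample

### D.1. Proof of Theorem 3

Conjugate as in Section A.1, so that $G=\mathbf 1$. Let $f(Y)$ be either the constant $1$ or a real coordinate of $Y$. By (R), the function $\xi_1e^{-\lambda_1\xi_1}f(Y)$ has zero mean at every length. Its derivative at $L=0$ gives, at every frame $Q=U$,
$$f\,\big[\mathscr G\xi_1-\lambda_1(\Pi,\mathcal C(\Pi))\big]+\partial_{\mathcal C(\Pi)}f=0 .$$
The choice $f=1$ shows that the bracket vanishes. The other choices then give (A4).

By (A2), the matrix $Q^\dagger\mathcal C(\Pi)Q$ is upper triangular, with a real first diagonal entry and all other diagonal entries zero. This remains true when the order of $q_2,\dots,q_N$ is reversed. So only its first row can be nonzero, that is, $\mathcal C(\Pi)=\Pi\,\mathcal C(\Pi)$. This holds for every rank-one projector.

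Put $F=\mathcal C(\mathbf 1)=\sum_m\mathcal C(q_mq_m^\dagger)$. Multiplying by $\Pi$ on the left gives $\mathcal C(\Pi)=\Pi F$. By linearity, $\mathcal C(Z)=ZF$ for all Hermitian $Z$.

We check that $F$ is Hermitian.

- For $\beta=2,4$, this follows because $q^\dagger Fq$ is real for every $q$.
- For $\beta=1$, the symmetry of $\mathcal C$ gives $\operatorname{tr}([Z,Z']F)=0$ for all symmetric $Z,Z'$, and these commutators span the antisymmetric matrices.

Also $q^\dagger Fq=(\Pi,\mathcal C(\Pi))\ge0$, so $F$ is positive semidefinite.

Formula (A3) used only the condition on $\mathcal C$. Comparing it with $\mathscr G\xi_1=\lambda_1w$ gives $\operatorname{Re}q^\dagger\bar Mq=\mu\,q^\dagger Fq$ for all $q$. This proves (A1), and hence (5).

Now return to the original variables and suppose that $M$ is Hermitian. Then $ZF=\mathcal C(G^{-1}Z)$ is Hermitian for every Hermitian $Z$. So $F$ commutes with all of them, and $F=t\mathbf 1$ with $t\ge0$.

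The map $\mathcal J(Z)=\frac12(G^{-1}Z+ZG^{-1})$ is a bijection of the Hermitian matrices, and $\mathcal C$ vanishes on anti-Hermitian ones. Condition (5) thus reads $\mathcal C=t\mathcal J^{-1}$ on Hermitian matrices, together with $\bar M=\mu tG$. Since $M$ is not deterministic, $t>0$. This is the ensemble (1) with $tG$ in place of $G$. ∎

### D.2. Proof of the proposition

We have $\xi_1=\frac12\ln(v^\dagger G^{-1}v)$ with $v=TG^{1/2}u_1$. The generator depends linearly on the covariance. At $\mu=1-N$, the drift of $\xi_1$ vanishes for the ensemble (1), by (A3). So for the modified ensemble it equals
$$\frac14\sum_{j<k}d_{jk}\,\big(\partial_{\sigma_1^{jk}}^2+\partial_{\sigma_2^{jk}}^2\big)\,\xi_1,$$
where $\sigma_1^{jk}$ and $\sigma_2^{jk}$ are the Pauli matrices acting on channels $j$ and $k$.

Put $J_j=1/g_j$ and $p_j=|v_j|^2/(v^\dagger G^{-1}v)$, so that $\sum_jJ_jp_j=1$. For either Pauli matrix $\sigma$,
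$$\partial_\sigma(v^\dagger G^{-1}v)=(J_j+J_k)\,v^\dagger\sigma v,\qquad\partial_\sigma(v^\dagger\sigma v)=2(|v_j|^2+|v_k|^2).$$
Also $(v^\dagger\sigma_1^{jk}v)^2+(v^\dagger\sigma_2^{jk}v)^2=4|v_j|^2|v_k|^2$. The drift is therefore
$$\frac12\sum_{j<k}d_{jk}\,(J_j+J_k)\big[p_j+p_k-(J_j+J_k)p_jp_k\big].$$

Since $J_jp_j+J_kp_k\le1$, the bracket is at least $J_jp_j^2+J_kp_k^2$. Some index $j$ has $J_jp_j\ge1/N$, and for that index some $d_{jk}$ is nonzero. Hence the drift has the sign of the $d_{jk}$ and is bounded away from zero.

Lemma 2 does not require admissibility, so $\gamma_1=\lim_{L\to\infty}\langle\xi_1\rangle/L$. This limit is nonzero and has the sign of the $d_{jk}$. ∎
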